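# Minimax Regret of Nonstationary Linear MDPs under Any Variation Norm: Euclidean Budgets Fail Above Dimension Nine

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes (MDPs) whose transitions drift within a variation budget $B$, and determine how the minimax dynamic regret over $K$ episodes depends on the norm that defines the budget. For the Euclidean budget of Zhou et al. (2022), the rate is $\min\{K,S^{1/6}B^{1/3}K^{2/3}\}$, where $S$ is the number of states. Hence no sublinear guarantee can be free of $S$. We then allow the drift to be measured through the best possible bounded embedding of the states in a Hilbert space. With $d\ge4$ features, the worst-case rate becomes $B^{\alpha}K^{1-\alpha}$ with $\alpha=\min\{1/3,\,2/(d-3)\}$, so the familiar $K^{2/3}$ rate survives exactly when $d\le 9$. Both results come from a lower bound and a matching algorithm that apply to every seminorm. The algorithm splits each value function into pieces and restarts the estimate of each piece on its own schedule. All rates hold up to logarithms, polynomial factors in the dimension and horizon, and the stationary $\sqrt K$ term.

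## 1 Introduction

Function approximation allows reinforcement learning (RL) to handle state spaces that are too large to enumerate. Its standard theoretical model is the linear MDP, in which rewards and transitions are linear in $d$ known features. In a stationary linear MDP, regret can be bounded without any reference to the number of states (Jin et al., 2020).

Zhou et al. (2022) extended this model to drifting environments. They limit the drift by a variation budget $B$, defined as the Euclidean path length of the model parameters, and give upper and lower bounds that scale as $B^{1/3}K^{2/3}$. Their Remark 1 observes that this budget involves every state, and leaves open the design of other measures of change. In tabular problems the choice among the usual norms matters little, because it costs only powers of quantities that are already in the bound. Under function approximation, transition kernels lie in a space of unbounded dimension, and the choice can decide whether learning is possible. Which ways of measuring drift support the $B^{1/3}K^{2/3}$ rate? Is any of them Euclidean?

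We answer both questions for budgets defined by an arbitrary seminorm $N$ on differences of next-state distributions. Let $H$ be the planning horizon and $T=KH$. Our contributions are the following.

- We prove a lower bound for every feature map and every $N$, in terms of a *drift modulus* $\Gamma$ (Theorem 1). For the budget of Zhou et al. it gives $\Omega(\min\{K,S^{1/6}B^{1/3}K^{2/3}\})$, already with $d=H=2$.
- We construct features with two actions for which *every* Euclidean budget forces regret $\Omega(d^{-3}B^{\alpha_d}K^{1-\alpha_d})$, where $\alpha_d=\min\{1/3,2/(d-3)\}$ (Theorem 2). This includes the maximum mean discrepancy of any normalized kernel, even one designed for these features.
- We give an algorithm, `Split-UCB-Restart`, whose regret is governed by the same modulus (Theorem 3). This yields an interpolation inequality that is necessary and sufficient for the cube-root rate. For a total variation budget, the drift term in the regret is $\tilde O(d^{5/6}HB^{1/3}T^{2/3})$, without knowledge of local variations.
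- For every feature map we construct a Euclidean budget that attains the exponent $\alpha_d$ (Theorem 4). The threshold $d=9$ is therefore exact.

### 1.1 Related Works

**Nonstationary bandits.** The $B^{1/3}K^{2/3}$ rate goes back to Besbes et al. (2014), and Cheung et al. (2019) proved the lower bound for linear bandits. Hu et al. (2026) recently obtained $\tilde O(d^{5/6}B^{1/3}K^{2/3})$ with changing action sets by treating drift as misspecification, as we also do. The closest work in spirit is that of Chen et al. (2019). They measure the drift of convex losses in $L_p$ norms and find exponents that depend on the dimension.

**RL with function approximation.** Our algorithm uses a penalized form of the global optimism of Zanette et al. (2020). Its layered regression follows Takemura et al. (2021) and Vial et al. (2022), who use layers to tolerate unknown misspecification. Testing a change of distribution against the relevant function class is the idea behind value-aware model learning (Farahmand et al., 2017) and the discrepancy of Mohri and Muñoz Medina (2012).

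**Nonstationary RL.** Zhou et al. (2022) state regret bounds of $\tilde O(B^{1/3}d^{4/3}H^{4/3}T^{2/3})$ when the variation in each epoch is known, and $\tilde O(B^{1/4}d^{5/4}H^{5/4}T^{3/4})$ otherwise. Touati and Vincent (2020) obtain the second rate by discounting, and Wei and Luo (2021) obtain $T^{2/3}$ by a black-box reduction. Lower bounds are also known for tabular MDPs (Mao et al., 2021) and piecewise-stationary linear MDPs (Gerogiannis et al., 2026). Domingues et al. (2021) use a Wasserstein budget with Lipschitz value functions. Each of these works fixes its measures of change. The usual analysis needs the measure to bound the change in expected value functions linearly. We show that a strictly weaker condition is the right one.

**Kernels and discrepancy.** Kernel methods approximate a single ReLU poorly in high dimension (Bach, 2017; Yehudai and Shamir, 2019). Domingo-Enrich and Mroueh (2021) derive corresponding separations between probability metrics. Our Lemma 1 is a separation of this type that holds for all kernels and has a sharp exponent. Its proof adapts Fourier and finite-difference arguments from geometric discrepancy (Beck and Chen, 1987; Chazelle et al., 1995). Describing a minimax rate by a modulus follows Donoho and Liu (1991). Our splitting of value functions is the standard dyadic decomposition of real interpolation (Bergh and Löfström, 1976), used here in the manner of multilevel Monte Carlo (Giles, 2008).

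Section 2 defines the problem and Section 3 gives the lower bounds. Section 4 presents the algorithm, Section 5 constructs the optimal Euclidean budget, and Section 6 concludes. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. For functions on states, $\langle\nu,V\rangle=\sum_s\nu(s)V(s)$. The symbol $\tilde O$ hides absolute constants and powers of $\log T$. It never hides a dependence on the number of states or actions.

## 2 Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large, and $S=|\mathcal S|$. There are $K\ge2$ episodes of $H\ge2$ steps. Step $h$ of episode $k$ has a reward function $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ and a transition kernel $\mathbb P_h^k$. These are fixed in advance and unknown to the learner.

In episode $k$, the learner sees an initial state $s_1^k$, which may depend on the past. It selects a policy $\pi^k$, possibly at random, and observes the resulting states and rewards. Let $V^\pi_{h,k}$ be the value function of $\pi$ in the MDP of episode $k$. Let $V^*_{h,k}$ and $Q^*_{h,k}$ be the optimal value and action-value functions. The dynamic regret is

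$$\text{Dyn-Reg}(K)=\sum_{k=1}^K\big[V^*_{1,k}(s_1^k)-V^{\pi^k}_{1,k}(s_1^k)\big].$$

### 2.1 Linear Markov Decision Process

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a known feature map whose values span $\mathbb R^d$, and let $\mathcal F=\{\phi^\top w:w\in\mathbb R^d\}$.

**Definition 1.** The MDP is *linear* if $r_h^k=\phi^\top\theta_{h,k}$ and $\mathbb P_h^k(s'|\cdot,\cdot)=\phi^\top\mu_{h,k}(s')$ for some vectors $\theta_{h,k},\mu_{h,k}(s')\in\mathbb R^d$.

Summing over $s'$ shows that $\mathcal F$ must contain the constants, and we consider only such feature maps. In a linear MDP, $\mathbb P_h^kV\in\mathcal F$ for every function $V$ on $\mathcal S$, and so $Q^*_{h,k}\in\mathcal F$.

By Lemma 5, after a change of basis there is a distribution $\rho$ on $\mathcal S\times\mathcal A$ such that

$$\|\phi(s,a)\|_2\le1,\qquad \mathbb E_\rho[\phi\phi^\top]=I/d,\qquad\text{and hence}\qquad\|w\|_2\le\sqrt d\,\|\phi^\top w\|_\infty. \tag{1}$$

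We use this basis throughout. Let $\|\mu_{h,k}\|_F$ be the Euclidean norm of the concatenation of all $\mu_{h,k}(s')$. Then $\|\mu_{h,k}\|_F^2=d\,\mathbb E_\rho\|\mathbb P_h^k(\cdot|s,a)\|_2^2\le d$ and $\|\theta_{h,k}\|_2\le\sqrt d$. So the normalization of Zhou et al. (2022) holds automatically.

### 2.2 Variation Budgets

Let $\mathcal Z=\{\nu\in\mathbb R^{\mathcal S}:\sum_s\nu(s)=0\}$, and let $N$ be a seminorm on $\mathcal Z$. Define

$$B_N=\sum_{k=2}^K\sum_{h=1}^H\max_{s,a}N\big(\mathbb P_h^k(\cdot|s,a)-\mathbb P_h^{k-1}(\cdot|s,a)\big),\qquad B_r=\sum_{k=2}^K\sum_{h=1}^H\|r_h^k-r_h^{k-1}\|_\infty .$$

For $B>0$, let $\mathcal R_{\phi,N}(B)$ be the minimax expected dynamic regret over linear MDPs with $B_N\le B$ and $B_r=0$. The learner knows $\phi$, $N$, $B$, $H$ and $K$. Our upper bound will also allow $B_r>0$.

We call $N$ *Euclidean* if

$$N(\nu)=\Big\|\sum_s\nu(s)\psi(s)\Big\|$$

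for some map $\psi$ from $\mathcal S$ into the unit ball of a Hilbert space. These seminorms are the maximum mean discrepancies of kernels bounded by one (Gretton et al., 2012). The unit ball ensures that one abrupt change of one kernel costs at most a constant, however large $S$ is. Any other fixed radius would only rescale $B$.

Taking the $\psi(s)$ orthonormal gives $N=\ell_2$. This is equivalent to the budget $B_\mu=\sum_{k,h}\|\mu_{h,k}-\mu_{h,k-1}\|_F$ of Zhou et al., because (1) implies

$$B_{\ell_2}\le B_\mu\le\sqrt d\,B_{\ell_2}. \tag{2}$$

The first inequality holds in every basis with $\|\phi\|_2\le1$.

**Definition 2.** For $f\in\mathcal F$, let $V_f(s)=\max_af(s,a)$. The *value seminorm* and the *drift modulus* are

$$\|\nu\|_{\mathcal V}=\max_{f\in\mathcal F,\ \|f\|_\infty\le1}|\langle\nu,V_f\rangle|,\qquad \Gamma(b)=\sup_{\nu\in\mathcal Z,\ \|\nu\|_1\le1}\ \frac{\|\nu\|_{\mathcal V}}{\max\{1,\,N(\nu)/b\}^{1/3}}\qquad(b>0).$$

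Note that $\|\nu\|_{\mathcal V}\le\|\nu\|_1$ and that $\Gamma$ is nondecreasing. The modulus is large when some change has a large effect on values but is charged little by $N$.

## 3 Minimax Regret Lower Bound

No lower bound is possible if all actions at a state have the same features. We measure how much the actions can differ by

$$\kappa=\tfrac12\max\big\{g(s,a)-g(s,a'):\ g\in\mathcal F,\ \|g\|_\infty\le1,\ s\in\mathcal S,\ a,a'\in\mathcal A\big\}.$$

This equals $1$ for tabular features with at least two actions, and for both constructions below.

**Theorem 1.** For every feature map $\phi$, every seminorm $N$ and every $B>0$,

$$\mathcal R_{\phi,N}(B)\ge\frac{\kappa}{23}\,K\,\Gamma(B/K).$$

This holds even with a fixed initial state and known rewards.

*Proof sketch.* Fix $\nu$ and divide the episodes into blocks of length $n$. In each block, the first action shifts the next-state distribution by a multiple of $\nu/\sqrt n$ with a hidden sign. The sign cannot be identified within the block, so each episode loses order $\|\nu\|_{\mathcal V}/\sqrt n$. The budget permits $n\approx\max\{1,KN(\nu)/B\}^{2/3}$. See Appendix A. ∎

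**Corollary 1.** For every $S\ge3$ there is a feature map with $S$ states, two actions and $d=2$ with the following property. For every $B>0$ and every algorithm, some linear MDP with fixed rewards and $B_\mu\le B$ has

$$\mathbb E[\text{Dyn-Reg}(K)]\ge\tfrac1{30}\min\{K,\ S^{1/6}B^{1/3}K^{2/3}\}.$$

**Remark 1.** With $S=K^2$ and $B=1$, the regret is linear. Thus bounds that are free of $S$, such as Corollary 2 and Theorem 7 of Zhou et al. (2022), cannot hold with $B_\mu$ as defined there. The proof of their Lemma 2 bounds $|(\mathbb P_h^l-\mathbb P_h^k)V|$ by $H$ times the local variation. That step is valid for an $\ell_1$ budget, but needs a further factor $\sqrt S$ for an $\ell_2$ budget.

Corollary 1 uses many copies of the same state. One might therefore hope to repair the budget with an embedding $\psi$ that recognizes similar states. The next construction limits every such repair.

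Let $d\ge4$, $m=d-3$ and $b_0\in(0,1]$. Let $X=[0,1]^m\times[-1,m+2]$. Take a finite grid $\mathcal S\subset X$ such that every point of $X$ is within $\ell_\infty$ distance $b_0^{2/m}/(32d^3)$ of $\mathcal S$. The actions are $a\in\{-1,1\}$. Before the change of basis in (1), the features of a state $(y,z)$, with $y\in[0,1]^m$, are

$$\phi\big((y,z),a\big)=(1,\ a,\ ay,\ az)\in\mathbb R^d. \tag{3}$$

**Lemma 1.** For these features, every Euclidean $N$ and every $b\in[b_0,1]$, some $\nu\in\mathcal Z$ satisfies

$$\|\nu\|_1\le1,\qquad N(\nu)\le b,\qquad\|\nu\|_{\mathcal V}\ge\frac{b^{2/(d-3)}}{32d^3}.$$

*Proof sketch.* The value functions include $|z-\langle u,y\rangle-c|/d$, which has a kink along a hyperplane. Place masses of alternating signs on nearby parallel hyperplanes at spacing $\tau$. The kink detects this signed measure at order $\tau$. A Fourier computation shows that, on average over hyperplanes, any fixed embedding detects it only at order $\tau^{m/2}$. See Appendix A. ∎

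**Theorem 2.** Let $d\ge4$, $0<B\le K$ and $\alpha_d=\min\{1/3,\,2/(d-3)\}$. There is a $d$-dimensional feature map with two actions such that every Euclidean seminorm $N$ satisfies

$$\mathcal R_{\phi,N}(B)\ge\frac{B^{\alpha_d}K^{1-\alpha_d}}{736\,d^3}.$$

The seminorm may depend on $\phi$, $B$ and $K$. For $B=1$, the bound is $\Omega(K^{5/7})$ at $d=10$, and $\Omega(K/\log^3K)$ at $d=\lceil\log_2K\rceil+3$.

## 4 `Split-UCB-Restart` Algorithm

We now match Theorem 1. The algorithm is given an upper bound $B>0$ on $B_N$. It is also given an upper bound on the reward variation, which we still denote by $B_r$ and may assume is at most $T$. Set

$$b=\frac{B}{\sqrt d\,T},\qquad\gamma=\Gamma(b),\qquad J=\lceil\log_4K\rceil,\qquad\lambda=\log(1+K).$$

### 4.1 Algorithm Description

Restarting trades noise against drift. If a function has small range, its expectation can be estimated from a short epoch. If its expectation drifts slowly, a long epoch is safe. A value function may have neither property, but it is a sum of pieces that each suit one epoch length.

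**Lemma 2.** Let $c_j=2^{j+1}H\gamma+H\,\mathbf 1\{j=J\}$ for $0\le j\le J$. For every $f\in\mathcal F$ with $\|f\|_\infty\le H$, there are functions $F_0^f,\dots,F_J^f$ on $\mathcal S$ such that $V_f=\sum_jF_j^f$, $\|F_j^f\|_\infty\le c_j$, and

$$|\langle\nu,F_j^f\rangle|\le\frac{5H\gamma}{4^j\,b}\,N(\nu)\qquad\text{for all }\nu\in\mathcal Z\text{ and }j\ge1.$$

Let $\mathcal G$ be a $(1/K)$-net, in the supremum norm, of the ball $\{f\in\mathcal F:\|f\|_\infty\le H\}$. By the volume bound, we may take $\mathcal G$ inside the ball with $0\in\mathcal G$ and $|\mathcal G|\le(1+2T)^d$. Fix a splitting for each $f\in\mathcal G$ in advance.

**Streams.** A *stream* at step $h$ is a sequence of observations $y^k\in[-c,c]$, one per episode. Given the history through $(s_h^k,a_h^k)$, the mean of $y^k$ is $g^k(s_h^k,a_h^k)$, where $g^k\in\mathcal F$ is deterministic and $\|g^k\|_\infty\le c$. At each step $h$ we track the following streams.

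| Stream | $y^k$ | $g^k$ | $c$ | Epoch length |
|---|---|---|---|---|
| Reward | $r_h^k(s_h^k,a_h^k)$ | $r_h^k$ | $1$ | $n_r$ |
| Piece $j$ of $f\in\mathcal G$ | $F_j^f(s_{h+1}^k)$ | $\mathbb P_h^kF_j^f$ | $c_j$ | $4^j$ |

Here $n_r=\min\{K,\lceil(\sqrt d\,T/B_r)^{2/3}\rceil\}$, with $n_r=K$ if $B_r=0$.

**Layered regression.** Write $\phi^i=\phi(s_h^i,a_h^i)$. Each stream keeps sets of episodes $D_0,\dots,D_J$, which are emptied at the start of each of its epochs. Let $\Lambda_\ell=I+\sum_{i\in D_\ell}\phi^i(\phi^i)^\top$. For a pair $(s,a)$, let $\ell$ be the largest level with $\|\phi(s,a)\|_{\Lambda_\ell^{-1}}\le2^{-\ell}$. Level $0$ always qualifies. The estimate and its width at the start of episode $k$ are

$$\hat g^k(s,a)=\phi(s,a)^\top\Lambda_\ell^{-1}\sum_{i\in D_\ell}\phi^iy^i,\qquad\omega^k(s,a)=2^{-\ell}.$$

After the episode, $k$ is added to every $D_\ell$ for which $\|\phi^k\|_{\Lambda_\ell^{-1}}>2^{-\ell}$. The widths depend only on the visited features and the epoch length, and not on $f$. We denote them by $\omega^k_{h,r}$ and $\omega^k_{h,j}$.

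**Planning.** Let $\hat Q_h^k[f]$ be the sum of the estimates for the reward and for the $J+1$ pieces of $f$. It estimates $r_h^k+\mathbb P_h^kV_f$. With $\delta=1/(KT(J+2)^2|\mathcal G|)$, define the bonus

$$u_h^k=\beta\Big(\omega^k_{h,r}+\sum_{j=0}^Jc_j\,\omega^k_{h,j}\Big),\qquad\beta=\sqrt d+\sqrt{d\lambda+2\log(1/\delta)}=\tilde O(\sqrt d).$$

For $f_1,\dots,f_H\in\mathcal G$ and $f_{H+1}=0$, define the score

$$\Phi^k(f_1,\dots,f_H)=V_{f_1}(s_1^k)-\sum_{h=1}^H\max_{s,a}\big(f_h-\hat Q_h^k[f_{h+1}]-u_h^k\big)(s,a). \tag{4}$$

> **Algorithm 1** (`Split-UCB-Restart`). For $k=1,\dots,K$:
>
> 1. Empty the data sets of every stream whose epoch length divides $k-1$.
> 2. Observe $s_1^k$ and choose $(f_1,\dots,f_H)\in\mathcal G^H$ to maximize $\Phi^k$.
> 3. For $h=1,\dots,H$, play $a_h^k\in\arg\max_af_h(s_h^k,a)$.
> 4. Update the data sets of all streams.

### 4.2 Regret Analysis

Layered regression has an error that is linear in the local drift, although it does not know that drift.

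**Lemma 3.** Fix a stream at step $h$ and one of its epochs $\mathcal E$. Let $\epsilon=\max_{i,k\in\mathcal E}\|g^i-g^k\|_\infty$. Then $\sum_{k\in\mathcal E}\omega^k(s_h^k,a_h^k)^2\le8Jd\lambda+1$. Moreover, with probability at least $1-(J+1)\delta$,

$$|\hat g^k-g^k|\le c\,\beta\,\omega^k+\epsilon\sqrt{2d\lambda}\qquad\text{on }\mathcal S\times\mathcal A,\text{ for all }k\in\mathcal E.$$

The score (4) converts such estimates into a regret bound for one episode.

**Lemma 4.** Suppose that numbers $\varepsilon_h^k\ge0$ satisfy $|\hat Q_h^k[f]-r_h^k-\mathbb P_h^kV_f|\le u_h^k+\varepsilon_h^k$ for all $h$ and all $f\in\mathcal G$. Then

$$V^*_{1,k}(s_1^k)-V^{\pi^k}_{1,k}(s_1^k)\le\frac{3H}K+2\sum_h\varepsilon_h^k+2\,\mathbb E_{\pi^k}\sum_hu_h^k(s_h,a_h).$$

The expectation is over the trajectory of episode $k$, given the past and $s_1^k$.

**Theorem 3.** For every feature map and every seminorm, `Split-UCB-Restart` satisfies

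$$\mathbb E[\text{Dyn-Reg}(K)]\le\tilde O\Big(dH^2\sqrt K+dH^2K\,\Gamma\big(\tfrac{B}{\sqrt d\,T}\big)+d^{5/6}B_r^{1/3}T^{2/3}\Big).$$

Together with Theorem 1, this gives

$$\tfrac{\kappa}{23}K\,\Gamma(B/K)\le\mathcal R_{\phi,N}(B)\le\tilde O\big(dH^2(\sqrt K+K\,\Gamma(B/K))\big).$$

*Proof sketch.* Piece $j$ has range of order $2^j\gamma$ and is estimated on epochs of length $4^j$. Its average statistical error is therefore of order $\gamma$. Its sensitivity to drift is of order $\gamma/(4^jb)$, so its average drift error is also of order $\gamma$. There are only $J+1$ pieces. See Appendix B. ∎

**Corollary 2.** For $C\ge0$, we have $\Gamma(b)\le Cb^{1/3}$ for all $b>0$ if and only if

$$\|\nu\|_{\mathcal V}\le C\,\|\nu\|_1^{2/3}\,N(\nu)^{1/3}\qquad\text{for all }\nu\in\mathcal Z. \tag{5}$$

If (5) holds, the expected regret of Algorithm 1 is $\tilde O\big(dH^2\sqrt K+d^{5/6}(CHB^{1/3}+B_r^{1/3})T^{2/3}\big)$. If (5) fails, there is a ratio $B/K$ at which $\mathcal R_{\phi,N}(B)\ge\frac{\kappa}{23}CB^{1/3}K^{2/3}$ for all $K$.

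**Remark 2.** For $N=\ell_2$, inequality (5) holds with $C=S^{1/6}$. By (2), Corollary 1 is therefore tight in $S$, $B$ and $K$, apart from logarithms and the stationary term.

**Remark 3.** For $N=\ell_1$, inequality (5) holds with $C=1$, and the transition drift costs $\tilde O(d^{5/6}HB^{1/3}T^{2/3})$. This is smaller in $d$ and $H$ than the bound that Zhou et al. state with known local variations. Their algorithm is computationally efficient, whereas ours takes time exponential in $d$. The same expression appears as the lower bound in their Theorem 2. That theorem concerns a different budget, so we do not claim optimality in $d$ and $H$.

## 5 An Optimal Euclidean Budget

It remains to show that the exponent in Theorem 2 can be attained.

### 5.1 Budget Description

A state $s$ determines the convex function $f\mapsto V_f(s)$ on $\mathcal F$. Adding a constant to $f$, or multiplying $f$ by a positive number, has a trivial effect on this function. This leaves $d-2$ variables. We embed $s$ by the second differences of the function at all dyadic scales, regarded as elements of $L^2$. Convexity makes the differences at scale $2^{-j}$ as small as $2^{-3j/2}$ in $L^2$, up to a factor depending on $d$. Fine scales can therefore be given large weights. The exact formula is (10) in Appendix C.

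### 5.2 Regret Analysis

**Theorem 4.** For every feature map of dimension $d\ge4$, there is a Euclidean seminorm, depending only on the feature map, such that

$$\Gamma(b)\le28\,d^{3/2}\log_2^2(2/b)\ b^{\alpha_d}\qquad\text{for all }b\in(0,1].$$

Theorems 2, 3 and 4 now give the minimax rate. In the range below, $\sqrt K\le B^{\alpha_d}K^{1-\alpha_d}$, so the stationary term is absorbed.

**Corollary 3.** Let $d\ge4$ and $K^{-1/2}\le B\le K$. With the supremum taken over all $d$-dimensional feature maps,

$$\frac{B^{\alpha_d}K^{1-\alpha_d}}{736\,d^3}\ \le\ \sup_\phi\ \inf_{N\text{ Euclidean}}\ \mathcal R_{\phi,N}(B)\ \le\ \tilde O\big(d^{5/2}H^2B^{\alpha_d}K^{1-\alpha_d}\big).$$

In particular, Euclidean budgets support the rate $\tilde O(B^{1/3}K^{2/3})$ uniformly over feature maps if and only if $d\le9$.

**Remark 4.** The usual analysis of restarts requires $\|\nu\|_{\mathcal V}\le C\,N(\nu)$. By Lemma 1 with $b=b_0\to0$, Euclidean seminorms cannot satisfy this with a constant independent of the state space once $d\ge6$. So for $6\le d\le9$, the cube-root rate is attainable even though the usual condition fails.

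## 6 Conclusion and Future Work

We determined the minimax dynamic regret of nonstationary linear MDPs for every seminorm budget on the transitions. The bounds match up to a factor $\tilde O(dH^2/\kappa)$ and the stationary term. The cube-root rate is equivalent to the interpolation inequality (5). Under the original Euclidean budget, this rate carries an unavoidable factor $S^{1/6}$. A better Euclidean budget removes that factor up to dimension nine, and in the worst case none does so in higher dimension.

Three questions remain open. Our bounds are not tight in $d$ and $H$. Our algorithm needs the budget as input, and we do not know whether its guarantee can be obtained without it. We also do not know whether value functions can be split and optimized in time polynomial in $d$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
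- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- J. Beck, W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
- J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
- B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. Discrete & Computational Geometry, 1995.
- X. Chen, Y. Wang, Y.-X. Wang. Nonstationary stochastic optimization under $L_{p,q}$-variation measures. Operations Research, 2019.
- W. C. Cheung, D. Simchi-Levi, R. Zhu. Learning to optimize under non-stationarity. AISTATS, 2019.
- C. Domingo-Enrich, Y. Mroueh. Separation results between fixed-kernel and feature-learning probability metrics. NeurIPS, 2021.
- O. D. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, M. Valko. A kernel-based approach to non-stationary reinforcement learning in metric spaces. AISTATS, 2021.
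- D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.
- A. Farahmand, A. Barreto, D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
- A. Gerogiannis, Y.-H. Huang, V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR, 2012.
- Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.
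- W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi, T. Başar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. ICML, 2021.
- M. Mohri, A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. ALT, 2012.
- K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. AISTATS, 2021.
- A. Touati, P. Vincent. Efficient learning in non-stationary linear Markov decision processes. arXiv:2010.12870, 2020.
- D. Vial, A. Parulekar, S. Shakkottai, R. Srikant. Improved algorithms for misspecified linear Markov decision processes. AISTATS, 2022.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
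- H. Zhou, J. Chen, L. R. Varshney, A. Jagmohan. Nonstationary reinforcement learning with linear function approximation. TMLR, 2022. arXiv:2010.04244.

## A Proofs in Section 3

**Proof of Theorem 1.** Let $b=B/K$, and fix $\nu\in\mathcal Z$ with $\|\nu\|_1\le1$. After negating $\nu$ if necessary, choose $f\in\mathcal F$ with $\|f\|_\infty\le1$ and $\langle\nu,V_f\rangle=\|\nu\|_{\mathcal V}=:\Delta$. Choose a state $s_0$ and $g\in\mathcal F$ with $\|g\|_\infty\le1$ and $\max_ag(s_0,a)-\min_ag(s_0,a)=2\kappa$. Choose a probability vector $p$ with $p\ge|\nu|$ pointwise. Set

$$x=\max\{1,N(\nu)/b\},\qquad n=\lceil x^{2/3}\rceil\le2x^{2/3},\qquad\epsilon=\frac1{4\sqrt n}.$$

Divide the episodes into blocks of length $n$, the last possibly shorter. Give each block an independent uniform sign $\sigma$. Every episode starts at $s_0$. The reward at step $2$ is $(1+f)/2$, and all other rewards are zero. In a block with sign $\sigma$,

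$$\mathbb P_1^k(\cdot|s,a)=p+\sigma\epsilon\,g(s,a)\,\nu,\qquad\mathbb P_h^k(\cdot|s,a)=p\quad(h\ge2).$$

These are probability vectors whose entries, as functions of $(s,a)$, lie in $\mathcal F$. So the MDP is linear. There are at most $K/n$ changes, each costing at most $2\epsilon N(\nu)$. Hence $B_N\le KN(\nu)/(2n^{3/2})\le B$ for every choice of signs.

We have $Q^*_{1,k}(s_0,a)=\frac12\big(1+\langle p,V_f\rangle+\sigma\epsilon\Delta\,g(s_0,a)\big)$. Let $\mathrm{gap}_\sigma(a)=V^*_{1,k}(s_0)-Q^*_{1,k}(s_0,a)\ge0$. The regret of episode $k$ is at least $\mathrm{gap}_\sigma(a_1^k)$, and

$$\mathrm{gap}_+(a)+\mathrm{gap}_-(a)=\epsilon\Delta\kappa\qquad\text{for every }a.$$

Fix $k$ and condition on the signs of all other blocks. The two laws of the history through $a_1^k$ differ only in the first transitions of the earlier episodes of this block. Bounding the KL divergence by the $\chi^2$ divergence, each such transition contributes at most

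$$\sum_{s':\,p(s')>0}\frac{4\epsilon^2\nu(s')^2}{(1-\epsilon)p(s')}\le\frac{16}3\epsilon^2=\frac1{3n}.$$

By the chain rule and Pinsker's inequality, the two laws $P_+$ and $P_-$ of $a_1^k$ have total variation distance at most $\sqrt{1/6}<1/2$. The expected regret of episode $k$ is therefore at least

$$\frac12\sum_a\min\{P_+(a),P_-(a)\}\,\epsilon\Delta\kappa\ \ge\ \frac{\epsilon\Delta\kappa}4\ \ge\ \frac{\kappa\Delta}{16\sqrt2\,x^{1/3}}.$$

Sum over $k$. Some fixed sequence of signs has expected regret at least this average. Since $16\sqrt2<23$, taking the supremum over $\nu$ completes the proof. ∎

**Proof of Corollary 1.** Take a state $s_0$ and two disjoint sets $G_+$ and $G_-$ of other states, each of size $M=\lfloor(S-1)/2\rfloor\ge S/4$. For $a\in\{-1,1\}$, let $g(s_0,a)=a$. Let $g=\pm1$ on $G_\pm$, and $g=0$ on any remaining state. Let $\mathcal F=\mathrm{span}\{1,g\}$, so that $\kappa=1$.

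The vector $\nu=(\mathbf 1_{G_+}-\mathbf 1_{G_-})/(2M)$ has $\|\nu\|_1=\langle\nu,V_g\rangle=1$ and $\|\nu\|_2\le\sqrt{2/S}$. By (2), $B_{\ell_2}\le B/\sqrt2$ implies $B_\mu\le B$. Theorem 1 with $N=\ell_2$ and budget $B/\sqrt2$ gives minimax regret at least $\frac K{23}\min\{1,(B\sqrt S/(2K))^{1/3}\}$. Finally, $23\cdot2^{1/3}<30$. ∎

**Proof of Lemma 1.** Let $\tau=b^{2/m}/(4d)$. Let $\eta$ be the $m$-fold convolution of the signed measure $\eta_1=\frac14(-\delta_{-\tau}+2\delta_0-\delta_\tau)$. Then $\eta$ has total mass zero, total absolute mass at most one, and support in $[-1,1]$. Its Fourier transform is

$$\int e^{2\pi i\xi t}\,d\eta(t)=\sin^{2m}(\pi\tau\xi).$$

For $t\in\tau\mathbb Z$, we have $\int|t+t'|\,d\eta_1(t')=-\frac\tau2\mathbf 1\{t=0\}$. The $(m-1)$-fold convolution of $\eta_1$ has mass $4^{1-m}\binom{2m-2}{m-1}\ge1/(2m-1)$ at zero. Therefore

$$\Big|\int|t|\,d\eta(t)\Big|\ge\frac{\tau}{2(2m-1)}\ge\frac\tau{4d}. \tag{6}$$

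For $u\in[0,1]^m$ and $c\in[0,1]$, let $\tilde\nu_{u,c}$ be the image of $dy\otimes\eta$ on $[0,1]^m\times\mathbb R$ under the map

$$(y,t)\mapsto(y,\ \langle u,y\rangle+c+t).$$

This measure is supported in $X$. Let $\nu_{u,c}$ be its image under rounding to the nearest grid point, with a fixed rule for ties. Then $\nu_{u,c}\in\mathcal Z$ and $\|\nu_{u,c}\|_1\le1$.

*Every $\nu_{u,c}$ has a large value seminorm.* The function $f((y,z),a)=a(z-\langle u,y\rangle-c)/d$ belongs to $\mathcal F$ and has $\|f\|_\infty\le1$. Its value function is $|z-\langle u,y\rangle-c|/d$. This formula defines a function on all of $X$ that is $1$-Lipschitz in $\ell_\infty$. By (6), its integral against $\tilde\nu_{u,c}$ has magnitude at least $\tau/(4d^2)=b^{2/m}/(16d^3)$. Rounding changes the integral by at most $b_0^{2/m}/(32d^3)$. Hence $\|\nu_{u,c}\|_{\mathcal V}\ge b^{2/m}/(32d^3)$.

*Some $\nu_{u,c}$ has a small Euclidean seminorm.* Since $\mathcal S$ is finite, we may take the Hilbert space to be finite-dimensional. Extend $\psi$ to $X$ by rounding, and by zero outside $X$. Let $\chi$ be one coordinate of the extension in an orthonormal basis. For $(u,c)\in\mathbb R^m\times\mathbb R$, define

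$$R(u,c)=\iint\chi(y,\ \langle u,y\rangle+c+t)\,dy\,d\eta(t).$$

For fixed $u$, this is a bounded, compactly supported function of $c$. With the convention $\hat\chi(\zeta)=\int\chi(x)e^{-2\pi i\langle\zeta,x\rangle}dx$, its Fourier transform in $c$ is $\hat\chi(-\xi u,\xi)\sin^{2m}(\pi\tau\xi)$. Apply Plancherel's identity in $c$, and then substitute $\zeta=-\xi u$:

$$\iint R(u,c)^2\,dc\,du=\iint\frac{\sin^{4m}(\pi\tau\xi)}{|\xi|^m}\,|\hat\chi(\zeta,\xi)|^2\,d\zeta\,d\xi\le(\pi\tau)^m\int_X\chi^2.$$

The inequality uses $\sin^{4m}\theta\le|\theta|^m$ and Plancherel's identity again. Now sum over the coordinates of $\psi$. Since $\|\psi\|\le1$ and $X$ has volume $m+3=d$,

$$\int_{[0,1]^m}\int_0^1N(\nu_{u,c})^2\,dc\,du\le d\,(\pi\tau)^m=d\Big(\frac{\pi}{4d}\Big)^mb^2\le b^2.$$

So some pair $(u,c)$ has $N(\nu_{u,c})\le b$. ∎

**Proof of Theorem 2.** Use the features (3) with $b_0=B/K$. The function $g(s,a)=a$ shows that $\kappa=1$. Lemma 1 with $b=b_0$ gives $\Gamma(b_0)\ge b_0^{2/(d-3)}/(32d^3)$. Lemma 1 with $b=1$ gives $\Gamma(b_0)\ge b_0^{1/3}/(32d^3)$. Thus $\Gamma(b_0)\ge b_0^{\alpha_d}/(32d^3)$, and Theorem 1 gives the claim. ∎

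## B Proofs in Section 4

**Proof of Lemma 2.** For $x\ge0$ and $j\ge0$, we have $\max\{1,x\}^{1/3}\le2^j+4^{-j}x$, by considering whether $x\le8^j$. Apply Definition 2 to vectors with $\|\nu\|_1=1$ and extend by homogeneity. This gives

$$|\langle\nu,V_f\rangle|\le H\gamma\big(2^j\|\nu\|_1+4^{-j}N(\nu)/b\big)\qquad\text{for all }\nu\in\mathcal Z.$$

Consider the subspace $\{(\nu,\nu):\nu\in\mathcal Z\}$ of $\mathbb R^{\mathcal S}\times\mathcal Z$. On it, the linear functional $(\nu,\nu)\mapsto\langle\nu,V_f\rangle$ is dominated by the seminorm

$$(\nu,\nu')\mapsto H\gamma\big(2^j\|\nu\|_1+4^{-j}N(\nu')/b\big).$$

By the Hahn–Banach theorem, it has a dominated extension $(\nu,\nu')\mapsto\langle\nu,E_j\rangle+L_j(\nu')$. Put $G_j=V_f-E_j$, so that $\langle\nu,G_j\rangle=L_j(\nu)$ on $\mathcal Z$. Setting each argument to zero in turn gives

$$\|E_j\|_\infty\le2^jH\gamma,\qquad|\langle\nu,G_j\rangle|\le4^{-j}H\gamma\,N(\nu)/b\quad(\nu\in\mathcal Z).$$

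Define

$$F_0^f=E_0,\qquad F_j^f=E_j-E_{j-1}=G_{j-1}-G_j\quad(0<j<J),\qquad F_J^f=V_f-E_{J-1}=G_{J-1}.$$

These functions sum to $V_f$. The expressions in terms of $E$ give $\|F_j^f\|_\infty\le c_j$. The expressions in terms of $G$ give the bound on $|\langle\nu,F_j^f\rangle|$. ∎

**Proof of Lemma 3.** Each member of $D_\ell$ had $\|\phi^i\|^2_{\Lambda_\ell^{-1}}>4^{-\ell}$ when it was inserted. By Lemma 6(a), at all times

$$|D_\ell|\le2d\lambda\,4^\ell. \tag{7}$$

If the pair visited in episode $k$ has level $\ell<J$, then $k$ is inserted in $D_{\ell+1}$. Hence

$$\sum_{k\in\mathcal E}\omega^k(s_h^k,a_h^k)^2\le\sum_{\ell<J}4^{-\ell}\cdot2d\lambda\,4^{\ell+1}+K4^{-J}\le8Jd\lambda+1.$$

For the second claim, write $g^k=\phi^\top w$. By (1), $\|w\|_2\le c\sqrt d$. Put $\xi^i=y^i-g^i(s_h^i,a_h^i)$ and $e^i=(g^i-g^k)(s_h^i,a_h^i)$. If $(s,a)$ has level $\ell$, then

$$(\hat g^k-g^k)(s,a)=\phi(s,a)^\top\Lambda_\ell^{-1}\Big(\sum_{i\in D_\ell}\phi^i\xi^i+\sum_{i\in D_\ell}\phi^ie^i-w\Big).$$

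We bound the $\Lambda_\ell^{-1}$-norms of the three terms in parentheses.

1. Membership of $i$ in $D_\ell$ is determined before $y^i$ is drawn. Also, $\xi^i$ is conditionally centered and lies in an interval of length $2c$, so it is $c$-sub-Gaussian. Apply Lemma 6(b) at each of the $J+1$ levels. With probability at least $1-(J+1)\delta$, the first norm is at most $c\sqrt{d\lambda+2\log(1/\delta)}$ for all $k$ and $\ell$.
2. Let $M$ be the matrix with rows $\phi^i$, $i\in D_\ell$. Then $M\Lambda_\ell^{-1}M^\top\preceq I$. By (7), the second norm is at most $\|e\|_2\le\epsilon\,2^\ell\sqrt{2d\lambda}$.
3. The third norm is at most $\|w\|_2\le c\sqrt d$.

The claim follows from the Cauchy–Schwarz inequality and $\|\phi(s,a)\|_{\Lambda_\ell^{-1}}\le2^{-\ell}$. ∎

**Proof of Lemma 4.** Choose $f_h^*\in\mathcal G$ within $1/K$ of $Q^*_{h,k}$, and set $f^*_{H+1}=0$. The hypothesis and the Bellman optimality equation give

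$$f_h^*-\hat Q_h^k[f^*_{h+1}]-u_h^k\le f_h^*-r_h^k-\mathbb P_h^kV_{f^*_{h+1}}+\varepsilon_h^k\le\frac2K+\varepsilon_h^k.$$

Hence the maximizer $(f_1,\dots,f_H)$ of the score satisfies

$$\Phi^k(f_1,\dots,f_H)\ge\Phi^k(f_1^*,\dots,f_H^*)\ge V^*_{1,k}(s_1^k)-\frac{2H+1}K-\sum_h\varepsilon_h^k. \tag{8}$$

Let $M_h$ be the $h$-th maximum in (4) at this maximizer. The hypothesis gives $f_h-r_h^k-\mathbb P_h^kV_{f_{h+1}}\le M_h+2u_h^k+\varepsilon_h^k$ everywhere. Since $\pi^k$ is greedy for $(f_h)$, telescoping along its trajectory gives

$$V_{f_1}(s_1^k)-V^{\pi^k}_{1,k}(s_1^k)=\mathbb E_{\pi^k}\sum_h\big(f_h-r_h^k-\mathbb P_h^kV_{f_{h+1}}\big)(s_h,a_h).$$

Therefore

$$\Phi^k(f_1,\dots,f_H)=V_{f_1}(s_1^k)-\sum_hM_h\le V^{\pi^k}_{1,k}(s_1^k)+\sum_h\varepsilon_h^k+2\,\mathbb E_{\pi^k}\sum_hu_h^k(s_h,a_h).$$

Combining this with (8) proves the lemma. ∎

**Proof of Theorem 3.** There are at most $H(J+2)|\mathcal G|$ streams, each with at most $K$ epochs. So all the confidence bounds of Lemma 3 hold together with probability at least $1-1/K$. The complementary event adds at most $H$ to the expected regret.

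Let $B^k_{h,j}$ be the part of $B_N$ incurred at step $h$ between consecutive episodes of the length-$4^j$ epoch that contains $k$. Define $B^k_{h,r}$ in the same way for the rewards and the epochs of length $n_r$. Then

$$\sum_{k,h}B^k_{h,j}\le4^jB,\qquad\sum_{k,h}B^k_{h,r}\le n_rB_r.$$

An epoch of length one has no internal drift, so piece $0$ has $\epsilon=0$ in Lemma 3. By Lemmas 2 and 3, on the good event the hypothesis of Lemma 4 holds with

$$\varepsilon_h^k=\sqrt{2d\lambda}\,\Big(B^k_{h,r}+\sum_{j=1}^J\frac{5H\gamma}{4^jb}B^k_{h,j}\Big).$$

Since $B/b=\sqrt d\,T$,

$$\sum_{k,h}\varepsilon_h^k\le\sqrt{2d\lambda}\,\big(n_rB_r+5J\sqrt d\,HT\gamma\big).$$

Every epoch length $n$ is at most $4K$, so a stream has $\lceil K/n\rceil\le4K/n$ epochs. By Lemma 3 and the Cauchy–Schwarz inequality, its widths at the visited pairs always sum to at most $2K\sqrt{(8Jd\lambda+1)/n}$. Thus

$$\sum_{k,h}u_h^k(s_h^k,a_h^k)\le\tilde O\Big(dT\Big[n_r^{-1/2}+\sum_jc_j2^{-j}\Big]\Big)=\tilde O\big(dTn_r^{-1/2}+dHT\gamma+dH^2\sqrt K\big).$$

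The right side of Lemma 4 is always nonnegative, so we may drop the indicator of the good event when taking expectations. By the tower property, the bonuses in Lemma 4 have the same expectation as the bonuses at the visited pairs. Hence

$$\mathbb E[\text{Dyn-Reg}(K)]\le\tilde O\big(dH^2\sqrt K+dHT\gamma+dTn_r^{-1/2}+\sqrt d\,n_rB_r\big).$$

By the choice of $n_r$ and $B_r\le T$, the last two terms sum to at most $dH\sqrt K+3d^{5/6}B_r^{1/3}T^{2/3}$. This proves the first claim. The second follows because $\Gamma$ is nondecreasing. ∎

**Proof of Corollary 2.** If (5) holds, each ratio in Definition 2 is at most $C\min\{N(\nu),b\}^{1/3}\le Cb^{1/3}$. Conversely, suppose that $\Gamma(b)\le Cb^{1/3}$ for all $b$. If $\|\nu\|_1=1$ and $b>N(\nu)$, then $\|\nu\|_{\mathcal V}\le Cb^{1/3}$. Letting $b\downarrow N(\nu)$ and using homogeneity gives (5). The two regret statements follow from Theorems 3 and 1. ∎

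## C Proofs in Section 5

**Proof of Theorem 4.** Let $n=d-2$.

*Reduction to convex functions of $n$ variables.* Choose $e_1,\dots,e_{d-1}\in\mathcal F$ with $\|e_i\|_\infty\le1$ that maximize $|\det(1,e_1,\dots,e_{d-1})|$, computed in any fixed basis of $\mathcal F$. By Cramer's rule, every $f\in\mathcal F$ with $\|f\|_\infty\le1$ is a constant plus $f_w=\sum_iw_ie_i$ for some $\|w\|_\infty\le1$. Vectors in $\mathcal Z$ annihilate constants, and $V_{tf}=tV_f$ for $t\ge0$. Therefore

$$\|\nu\|_{\mathcal V}\le\max_{\|w\|_\infty=1}|\langle\nu,V_{f_w}\rangle|.$$

The set $\{\|w\|_\infty=1\}$ has $2(d-1)$ facets. On a facet $\mathsf F$, one coordinate of $w$ is fixed at $\pm1$. Let $x\in\mathbb R^n$ list the other coordinates, and put $v_s^{\mathsf F}(x)=V_{f_w}(s)$. This function is convex on $\mathbb R^n$ and $1$-Lipschitz in each coordinate. It is bounded in absolute value by $2d$ on $Q=[-2,2]^n$. We equip $Q$ with the uniform probability measure and write $\|\cdot\|_Q$ for the $L^2$ norm.

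*Second differences.* Let $\sigma$ be uniform on $\{-1,1\}^n$. Define $\mathsf D_0v=v$ and, for $j\ge1$,

$$\mathsf D_jv(x)=\mathbb E\,v(x+2^{-j}\sigma)-v(x).$$

We claim that

$$\|\mathsf D_jv_s^{\mathsf F}\|_Q\le2d\,2^{-3j/2}\qquad(j\ge0). \tag{9}$$

This is clear for $j=0$. For $j\ge1$, put $\tau=2^{-j}$ and $v=v_s^{\mathsf F}$. Convexity and the Lipschitz bound give $0\le\mathsf D_jv\le n\tau$.

Introduce the coordinates of $\sigma$ one at a time. This writes $\mathsf D_jv$ as a sum of $n$ terms. Along the $i$-th coordinate, the $i$-th term has the form $\frac12(u(t+\tau)+u(t-\tau))-u(t)$ for a $1$-Lipschitz function $u$. Put $\Delta(t)=u(t+\tau)-u(t)$, so that $|\Delta|\le\tau$. The integral of the term over $t\in[-2,2]$ is

$$\frac12\int_{2-\tau}^2\Delta(t)\,dt-\frac12\int_{-2-\tau}^{-2}\Delta(t)\,dt\le\tau^2.$$

So the mean of $\mathsf D_jv$ over $Q$ is at most $n\tau^2/4$. Together with $0\le\mathsf D_jv\le n\tau$, this gives $\|\mathsf D_jv\|_Q^2\le n^2\tau^3/4$, which proves (9).

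*The embedding.* In the Hilbert direct sum of copies of $L^2(Q)$, define

$$\psi(s)=\left(\frac{2^{3j/2}\,\mathsf D_jv_s^{\mathsf F}}{4d^{3/2}(j+1)}\right)_{\mathsf F,\ j\ge0}. \tag{10}$$

By (9), $\|\psi(s)\|^2\le2(d-1)\cdot\frac1{4d}\cdot\frac{\pi^2}6<1$. Let $N$ be the corresponding Euclidean seminorm.

*Bounding the value seminorm.* Fix a facet and $\nu\in\mathcal Z$ with $\|\nu\|_1\le1$. Let $G=\sum_s\nu(s)v_s^{\mathsf F}$. By (10),

$$\|\mathsf D_jG\|_Q\le4d^{3/2}(j+1)\,2^{-3j/2}N(\nu).$$

Let $\mathsf A_jv(x)$ be the average of $v$ over $x+[-2^{-j},2^{-j}]^n$. A uniform variable on $[-2\tau,2\tau]$ is the sum of a uniform variable on $[-\tau,\tau]$ and $\tau$ times an independent uniform sign. Hence $\mathsf A_{j-1}=\mathsf A_j+\mathsf A_j\mathsf D_j$ for $j\ge1$. For every integer $L\ge0$, it follows that

$$G=(G-\mathsf A_LG)+\mathsf A_0\mathsf D_0G-\sum_{j=1}^L\mathsf A_j\mathsf D_jG.$$

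The Lipschitz bound gives $|G-\mathsf A_LG|\le n2^{-L}$. For $x\in[-1,1]^n$, the cube defining $\mathsf A_j$ lies in $Q$ and has measure $2^{-(j+1)n}$. By the Cauchy–Schwarz inequality, $|\mathsf A_jv(x)|\le2^{(j+1)n/2}\|v\|_Q$. Maximizing over $x$ and the facet gives

$$\|\nu\|_{\mathcal V}\le d\,2^{-L}+4d^{3/2}N(\nu)\sum_{j=0}^L(j+1)\,2^{n/2+j(n-3)/2}.$$

Let $q=1/\alpha_d=\max\{3,(n-1)/2\}$. Then $n/2\le q+\frac12$ and $(n-3)/2\le q-1$, so

$$\|\nu\|_{\mathcal V}\le2^{-L}\Big[d+6d^{3/2}(L+1)^2\,2^{(L+1)q}N(\nu)\Big]. \tag{11}$$

*Bounding the modulus.* Let $t=\max\{b,N(\nu)\}$. Since $N(\nu)\le\|\nu\|_1\le1$, we have $t\le1$. If $t^{1/q}>1/2$, then $\|\nu\|_{\mathcal V}\le1\le2t^{1/q}$. Otherwise, choose $L\ge0$ with $L+1=\lfloor q^{-1}\log_2(1/t)\rfloor$ in (11). Then $2^{(L+1)q}N(\nu)\le1$ and $2^{-L}\le4t^{1/q}$. In both cases,

$$\|\nu\|_{\mathcal V}\le28\,d^{3/2}\log_2^2(2/b)\,t^{1/q}.$$

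The ratio in Definition 2 equals $\|\nu\|_{\mathcal V}(b/t)^{1/3}$. Since $b\le t$ and $q\ge3$, we have $t^{1/q}(b/t)^{1/3}\le b^{1/q}$. Taking the supremum over $\nu$ proves the theorem. ∎

## D Auxiliary Lemmas

**Lemma 5** (Kiefer and Wolfowitz, 1960). For any finite set of vectors spanning $\mathbb R^d$, there is a distribution $\rho$ on the set such that $\Sigma=\mathbb E_\rho[xx^\top]$ is invertible and $x^\top\Sigma^{-1}x\le d$ for every $x$ in the set.

Replacing $\phi$ by $(d\Sigma)^{-1/2}\phi$ gives (1).

**Lemma 6** (Abbasi-Yadkori et al., 2011, Lemma 11 and Theorem 1). Let $x_1,\dots,x_K\in\mathbb R^d$ have norm at most one, and let $\Lambda_t=I+\sum_{i\le t}x_ix_i^\top$.

(a) $\sum_{t\le K}\|x_t\|^2_{\Lambda_{t-1}^{-1}}\le2d\log(1+K)$.

(b) Suppose that, for some filtration, $(x_t)$ is predictable and $(\xi_t)$ is adapted and conditionally $c$-sub-Gaussian. Then with probability at least $1-\delta$, for all $t\le K$,

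$$\Big\|\sum_{i\le t}x_i\xi_i\Big\|_{\Lambda_t^{-1}}\le c\sqrt{d\log(1+K)+2\log(1/\delta)}.$$
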